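\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\Z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\fma}{\texttt{fma}}
\newcommand{\CRD}{\textsc{Chain Rule Differentiation}}
\newcommand{\PE}{\textsc{Polynomial Equations}}
\newcommand{\SP}{\textsc{Shifted Products}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{On the Computational Complexity of the Chain Rule\\
with Constants or with Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative code is generated once and run many times, so one would like it
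to be as short as possible. \CRD\ asks whether the $p$-th derivative of a
composite function can be obtained from its elemental derivatives with a
given number of fused multiply-add operations. Naumann proved this problem
NP-hard for every order.

We determine its complexity in two settings. In both, the entries of the
elemental derivatives are integers or symbols, and a symbol may occur
repeatedly. First, let $p \geq 1$ be fixed and let the operations use
constants from a subfield of the reals. Then the problem is polynomial-time
equivalent to the solvability of polynomial equations in that field. With
real constants it is $\exists\R$-complete. With rational constants it is
undecidable, by the recent solution of Hilbert's tenth problem over $\Q$.
Second, let $p$ be part of the input, with tensors given by their nonzero
entries and the operation count in binary. Then the problem is NEXP-hard,
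and it is NEXP-complete if $0$ and $1$ are the only constants.
\end{abstract}

\section{Introduction}

The chain rule says what the derivative of a composite function is. It does
not say how cheaply that derivative can be evaluated. Naumann showed in 2008
that minimizing the cost is NP-hard for Jacobians \cite{N08}. In 2021 he
formulated \CRD\ and carried out the reduction for derivatives of every
order \cite{N21}. This paper proves hardness for classes beyond NP,
together with matching upper bounds.

We use the notation of \cite{GW,N21}. A \emph{composite function}
$F:\R^n \to \R^m$ is built from \emph{elemental functions} $F_1,\ldots,F_q$
as
\begin{equation} \label{eqn:sac}
\Z_0=\X, \qquad
\Z_j=F_j\bigl((\Z_i)_{i \prec j}\bigr) \quad (j=1,\ldots,q), \qquad
\Y=\Z_q .
\end{equation}
Here $i \prec j$ means that $F_j$ reads $\Z_i$. This relation defines a
directed acyclic graph. If its edge $(i,j)$ carries the elemental Jacobian
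$F'_{j,i}$, then
\begin{equation} \label{eqn:cr}
F'=\sum_{0=i_0 \prec i_1 \prec \cdots \prec i_l=q}
F'_{i_l,i_{l-1}} \cdots F'_{i_1,i_0} .
\end{equation}
Repeated differentiation of Equation~(\ref{eqn:cr}) expresses the $p$-th
derivative tensor $F^{[p]}$ in terms of the elemental derivatives of orders
up to $p$.

Every entry of an elemental derivative is either an integer or a
\emph{symbol}, which stands for a number supplied at run time. Entries that
are known to be equal share a symbol.\footnote{In \cite{N21} distinct primes
play the role of symbols. We use indeterminates because our operations also
add, and numerical accidents such as $2 \cdot 3 \cdot 11=11 \cdot 5+11$
should not count as ways of evaluating a product.}
The entries of $F^{[p]}$ are thus integer polynomials in the symbols.

Let $\{0,1\} \subseteq \K \subseteq \R$. A \emph{program over $\K$} is a
sequence of fused multiply-add (\fma) operations $f \cdot g+h$. Each of the
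operands $f,g,h$ is a constant from $\K$, a symbol, or the result of an
earlier operation. Constants, symbols and results are the \emph{values} of
the program, and we regard them as polynomials in the symbols. The program
\emph{computes} $F^{[p]}$ if every entry of $F^{[p]}$ is one of its values.
Nothing else is required of it. In particular, terms may cancel if $\K$
contains negative numbers.

The reductions in \cite{N08,N21} start from \textsc{Ensemble Computation}
\cite{GJ}, and their hardness lies in the choice of common subproducts.
Bentert et al.\ \cite{B25} proved NP-completeness for independent entries
when programs are restricted to vertex elimination. Crane et al.\ \cite{C26}
added approximation lower bounds for that setting. In algebraic complexity,
shortest linear programs are NP-hard to find \cite{BMP}. The closest relative
of our first theorem is the equivalence of tensor rank with the solvability
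of polynomial equations, due to Shitov \cite{Sh} and to Schaefer and
\v{S}tefankovi\v{c} \cite{SS}. Tensor rank does not charge for linear
combinations, so arbitrary constants can be used at no cost. Here every
operation is counted, and special choices of constants might shorten a
program. We avoid this difficulty by storing numbers as scale factors of
results that every short program needs anyway.

Theorem~\ref{the:fixed} shows that, for every fixed order and every subfield
$\K$ of $\R$, \CRD\ is equivalent to solving polynomial equations in $\K$.
Theorem~\ref{the:order} shows NEXP-hardness for every $\K$ when the order is
part of the input, and NEXP-completeness for $\K=\{0,1\}$.

The theorem of \cite{N21} is stated as NP-completeness. Membership in NP is
argued there by counting multiplications in the instances that the reduction
produces. By our results, membership does not extend to unbounded order, and
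it extends to real constants only if $\mathrm{NP}=\exists\R$. Like the
instances in \cite{N08,N21}, ours rely on repeated symbols.

\section{Complexity Analysis}

The set of constants is a parameter of the decision problem.

\begin{definition}[\CRD\ over $\K$] \mbox{}
\begin{itemize}
\item[] \emph{INSTANCE:} A composite function as in
Equation~(\ref{eqn:sac}), specified by its graph and the nonzero entries of
its elemental derivatives up to order $p$, and a positive integer $K$. The
order and the dimensions are written in unary, and $K$ in binary.
\item[] \emph{QUESTION:} Is $F^{[p]}$ computed by some program over $\K$
with at most $K$ operations?
\end{itemize}
\end{definition}

We begin with fixed $p$ and a subfield $\K$ of $\R$. The problem \PE\ over
$\K$ asks whether a finite system of polynomial equations with integer
coefficients has a solution in $\K$. Over $\R$ it is complete for the class
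$\exists\R$, which lies between NP and PSPACE; see \cite{SCM}. We reduce it
to the following normal form.

\begin{definition}[\SP\ over $\K$] \mbox{}
\begin{itemize}
\item[] \emph{INSTANCE:} Unknowns $\xi_1,\ldots,\xi_s$ and a list of
conditions
\begin{equation} \label{eqn:sp}
(\xi_i+c)(\xi_j+c') \doteq (\xi_l+c''), \qquad l \notin \{i,j\},
\end{equation}
whose \emph{shifts} $c,c',c''$ are nonnegative integers written in unary.
A condition is \emph{satisfied} if it holds as an equation or if one of its
three brackets vanishes.
\item[] \emph{QUESTION:} Does some $\xi \in \K^s$ satisfy all conditions?
\end{itemize}
\end{definition}

The exemption for vanishing brackets is needed because the brackets will
become scale factors, and these cannot be zero.

\begin{lemma} \label{lem:sp}
\PE\ over $\K$ reduces to \SP\ over $\K$ by a polynomial-time map that does
not depend on $\K$.
\end{lemma}

\begin{proof}
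Giving names to subexpressions turns a system into equations of the forms
$x+y=z$, $xy=z$, $x=z$ and $x=1$. The two equations $d+o=d'$ and $d'+o=d$ in
new unknowns force $o=0$. Hence $x=z$ can be written as $x+o=z$, and $x=1$
as $(o+1)^2=x$. Products are eliminated by $(x+y)^2=x^2+y^2+z+z$. We are
left with equations $x+y=z$ and $(x+\epsilon)^2=z$, where
$\epsilon \in \{0,1\}$. After introducing copies, the unknowns within each
equation are distinct.

Replace $(x+\epsilon)^2=z$ by
\begin{equation} \label{eqn:square}
(x+\epsilon-r)(x+\epsilon+r) \doteq (z-r^2), \qquad r=1,2,3 .
\end{equation}
The equation implies these conditions. Conversely, the left side vanishes
for at most one $r$, and so does the right side. One of the conditions must
therefore hold as an equation, which gives $(x+\epsilon)^2=z$.

Replace $x+y=z$ by
\[
(y+r)(\eta_r+0) \doteq (x+r), \qquad (y+r)(\eta_r+1) \doteq (z+2r),
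\qquad r=1,\ldots,6,
\]
with new unknowns $\eta_r$. If $x+y=z$, put $\eta_r=(x+r)/(y+r)$, or any
number if $y+r=0$. This satisfies all twelve conditions. Conversely, suppose
they are satisfied. Choose $r$ such that none of the five numbers
\[
x+r, \quad y+r, \quad z+2r, \quad z-y+r, \quad x+y+2r
\]
vanishes. If $\eta_r=0$, the second condition gives $z-y+r=0$. If
$\eta_r=-1$, the first gives $x+y+2r=0$. Both cases are excluded, so both
conditions hold as equations. Their difference is $x+y=z$.

All shifts used lie between $-9$ and $12$. Substituting $\xi+9$ for every
unknown $\xi$ makes them nonnegative.
\end{proof}

A program over a field is \emph{reduced} if its results are pairwise
distinct and none is a constant or a symbol. Every program can be made
reduced by deleting operations. In a reduced program no result equals one
of its own operands. The next lemma limits what a small number of arbitrary
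intermediate results can do. It uses the fact that a factor of a nonzero
polynomial involves only symbols of that polynomial.

\begin{lemma} \label{lem:hidden}
Let the values of a reduced program be divided into \emph{known} values and
at most $k$ \emph{hidden} values. Suppose that all constants and symbols are
known and that each known value involves at most seven symbols. Let
$t_1,\ldots,t_J$, where $J=22(k+1)^3$, be known results whose pairwise
differences are irreducible. Let each $t_r$ involve a symbol $a_r$ that
occurs in no other $t_{r'}$. Then, for some $r$, no hidden operand of the
operation that produces $t_r$ involves $a_r$.
\end{lemma}

\begin{proof}
The \emph{pattern} of an operation records, for each of its three operand
positions, either that the operand is known or which hidden value it is.
There are at most $(k+1)^3$ patterns. Choose $22$ indices $r$ whose
operations $t_r=f_r \cdot g_r+h_r$ have the same pattern. It suffices to
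show that their common hidden operands involve at most $21$ symbols in
total.

If $h_r$ is known, then $f_rg_r=t_r-h_r$ is nonzero and involves at most
$14$ symbols. These include all symbols of $f_r$ and $g_r$. If only $h_r$ is
hidden, then $h_r=t_r-f_rg_r$ involves at most $21$ symbols. The three
operands cannot all be hidden, since the $t_r$ are distinct.

In the remaining case the addend and exactly one factor $f$ are hidden, so
that $f \cdot (g_r-g_{r'})=t_r-t_{r'}$. As $f$ is not constant, it is a
scalar multiple of each of these irreducible differences. It then involves
at most $14$ symbols, and also all $22$ symbols $a_r$. This is impossible.
\end{proof}

For the upper bound we need a way to test polynomial identities.

\begin{lemma}[Blum, Cucker, Shub and Smale] \label{lem:witness}
Let $\Phi \in \mathbb{Z}[\xi_1,\ldots,\xi_d,a_1,\ldots,a_l]$ be computable
from $1$ and its variables by $\tau \geq 1$ additions, subtractions and
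multiplications. Put $N=4^{4(d+l)\tau^2+4\tau}$. For every
$\xi \in \mathbb{C}^d$, the polynomial $\Phi(\xi,\cdot)$ is zero if and only
if it vanishes at the points
\[
\bigl(\omega^N,\omega^{N^2},\ldots,\omega^{N^l}\bigr), \qquad
\omega \in \{2,\xi_1,\ldots,\xi_d\} .
\]
\end{lemma}

\begin{proof}
For algebraic $\xi$ this is the Witness Theorem of \cite[Chapter~7]{BCSS},
which holds whenever $\log N \geq 4(d+l)\tau^2+4\tau$. For given $\Phi$ and
$N$ the assertion is a first-order sentence about fields. It therefore passes
from the algebraic closure of $\Q$ to $\mathbb{C}$.
\end{proof}

\begin{theorem} \label{the:fixed}
Let $\K$ be a subfield of $\R$ and let $p \geq 1$ be fixed. Then \CRD\ over
$\K$ and \PE\ over $\K$ are equivalent under polynomial-time many-one
reductions. This remains true for chains $F=F_5 \circ \cdots \circ F_1$ with
a single input in which every entry of an elemental derivative is $0$, $1$
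or a symbol.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sp}, hardness follows from a reduction of \SP. Consider an
instance with unknowns $\xi_1,\ldots,\xi_s$.

\step{Construction.}
For each $i$ take symbols $b_i,u_i,v_i$ and put $P_i=b_i+1$. A \emph{probe}
$\pi$ belongs to one index $i$. It has a shift $c_\pi$ and a symbol $w_\pi$
of its own. Every bracket of every condition receives a separate probe with
the index and shift of that bracket. In addition, every $i$ receives
$22(s+1)^3$ \emph{spare} probes with shifts $1,\ldots,22(s+1)^3$.

Let $\mathcal{L}$ be the following list of polynomials:
\begin{itemize}
\item $P_i$ and $P_i+1$, for each $i$;
\item $w_\pi+1$, $\;w_\pi+2$, $\;P_i+w_\pi+1$ and
$C_\pi=P_iw_\pi(w_\pi+2)$, for each probe $\pi$ of $i$;
\item $Z=P_iP_jw_\alpha w_\beta+P_lw_\gamma$, for each
condition~(\ref{eqn:sp}) with probes $\alpha,\beta,\gamma$.
\end{itemize}
All members other than the $C_\pi$ are irreducible. For $Z$ this holds
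because it is linear in $w_\gamma$, with coefficients that are coprime as
$l \notin \{i,j\}$.

Put $k=|\mathcal{L}|+s$. The \emph{targets} are the polynomials
\begin{align}
&T+a_{T,r} && \text{for } T \in \mathcal{L} \text{ and }
  r=1,\ldots,22(k+1)^3, \label{eqn:t1} \\
&t_\pi=(u_iv_i+c_\pi P_i)\,w_\pi && \text{for each } i
  \text{ and each probe } \pi \text{ of } i, \label{eqn:t2}
\end{align}
where the $a_{T,r}$ are new symbols. Let $m$ be the number of targets and
put $K=m+k$.

We realize the targets by a chain of diagonal maps, as in \cite{N21},
followed by a summation. Each target has degree at most four and nonnegative
integer coefficients of polynomial magnitude. Write it as a sum of monomials,
with repetitions. Write the $j$-th of all these monomials as
$\theta_{j1}\theta_{j2}\theta_{j3}\theta_{j4}$, where each factor is $1$ or
a symbol. Define
\begin{equation} \label{eqn:chain}
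F_1(x)=\bigl(\theta_{j1}\,x^p/p!\bigr)_j , \qquad
F_i(\Z)=(\theta_{ji}\,z_j)_j \quad (i=2,3,4),
\end{equation}
and let $F_5$ add up the components that belong to each target. At $x=0$ all
entries of the elemental derivatives are $0$, $1$ or symbols. Since $F(x)$
is $x^p/p!$ times the vector of targets, $F^{[p]}$ is that vector. The
construction takes polynomial time and does not depend on $\K$.

\step{From a solution to a program.}
Let $\xi \in \K^s$ satisfy all conditions. For a probe $\pi$ of $i$ put
$\mu_\pi=\xi_i+c_\pi$ if this number is nonzero. Choose the remaining
$\mu_\pi \in \K \setminus \{0\}$ such that $\mu_\alpha\mu_\beta=\mu_\gamma$
for every condition. This is possible because no probe belongs to two
conditions. Put $\eta_i=-\xi_i$ if $\xi_i \neq 0$, and $\eta_i=1$ otherwise.
For all indices, probes and conditions, compute
\begin{align*}
A_i&=\eta_i \cdot b_i+\eta_i &&=\eta_iP_i, \\
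B_i&=(-1) \cdot b_i+(-2) &&=-(P_i+1), \\
e_i&=u_i \cdot v_i+A_i \quad (\text{addend } 0 \text{ if } \xi_i=0)
   &&=u_iv_i-\xi_iP_i, \\
G_\pi&=(-\mu_\pi) \cdot w_\pi+(-\mu_\pi) &&=-\mu_\pi(w_\pi+1), \\
H_\pi&=(-\mu_\pi/\eta_i) \cdot A_i+G_\pi &&=-\mu_\pi(P_i+w_\pi+1), \\
Q_\pi&=B_i \cdot G_\pi+H_\pi &&=\mu_\pi P_iw_\pi, \\
S_\pi&=\mu_\pi^{-1} \cdot w_\pi+2\mu_\pi^{-1} &&=\mu_\pi^{-1}(w_\pi+2), \\
R_Z&=Q_\alpha \cdot Q_\beta+Q_\gamma &&=\mu_\gamma Z .
\end{align*}
These are $k$ operations. We have $C_\pi=Q_\pi S_\pi$, and every other
$T \in \mathcal{L}$ is a constant times one of the results. Each
target~(\ref{eqn:t1}) therefore costs one more operation. So does each
target~(\ref{eqn:t2}): it equals $e_i \cdot w_\pi+Q_\pi$ if
$\xi_i+c_\pi \neq 0$, and $e_i \cdot w_\pi+0$ otherwise. The total is $K$.

\step{From a program to a solution.}
Let a reduced program over $\K$ compute all targets with at most $K$
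operations. At most $k$ of its results are not targets. We identify them in
the first two of four steps.

\step{Step 1: Every member of $\mathcal{L}$ accounts for one result.}
Declare the constants, symbols and targets to be known, and fix
$T \in \mathcal{L}$. Lemma~\ref{lem:hidden} provides a symbol $a=a_{T,r}$
and an operation $T+a=f \cdot g+h$ in which every operand involving $a$ is
known. The only known values involving $a$ are $a$ and $T+a$. So each
operand either equals $a$ or does not involve it. If $h=a$, then $T=fg$.
Otherwise one factor is $a$, and setting $a=0$ gives $T=1 \cdot h$. In both
cases $T$ is a product of two values.

If $T$ is irreducible, some value is thus a nonzero scalar multiple of $T$.
If $T=C_\pi$, some value is a nonzero scalar multiple of one of
\begin{equation} \label{eqn:four}
P_iw_\pi, \qquad P_i(w_\pi+2), \qquad w_\pi(w_\pi+2), \qquad C_\pi .
\end{equation}
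Choose one such value and call it the \emph{register} of $T$. The registers
are pairwise distinct, and none is a constant, a symbol or a target. From
now on they count as known. At most $s$ hidden values remain, and known
values still involve at most seven symbols.

\step{Step 2: Every index accounts for one result.}
Call a polynomial \emph{plain} if it involves none of the symbols
$u_1,v_1,\ldots,u_s,v_s$. Fix $i$. For two spare probes $\pi,\rho$ of $i$,
the difference $t_\pi-t_\rho$ is a linear form in $w_\pi,w_\rho$. Its
coefficients are coprime because $c_\pi \neq c_\rho$, so it is irreducible.
Lemma~\ref{lem:hidden} provides a spare probe $\pi$ and an operation
$t_\pi=f \cdot g+h$ in which every operand involving $w_\pi$ is known. Apart
from $t_\pi$, all known values involving $w_\pi$ are plain.

The monomial $u_iv_iw_\pi$ must therefore come from $fg$. One factor, say
$f$, involves $u_i$ and hence does not involve $w_\pi$. Comparing
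coefficients of the first power of $w_\pi$ gives
\[
u_iv_i+c_\pi P_i=fg_1+h_1
\]
with plain $g_1$ and $h_1$. Read this as an identity of polynomials in the
$u_j,v_j$ with plain coefficients. Then $g_1$ divides the coefficient $1$ of
$u_iv_i$, so it is a nonzero constant. Hence $f$ has the form
\[
e_i=\lambda_i(u_iv_i+E_i), \qquad \lambda_i \in \K \setminus \{0\}, \quad
E_i \text{ plain}.
\]
No known value has this form, and $e_1,\ldots,e_s$ are distinct. So they are
all the hidden values. The results of the program are exactly the targets,
the registers and $e_1,\ldots,e_s$.

\step{Step 3: The scale factors define a point $\xi$.}
Let $\pi$ be any probe of $i$, with operation $t_\pi=f \cdot g+h$. The values
that are not plain are $u_j$, $v_j$, $e_j$ and $t_\rho$, where $\rho$ is a
probe of $j$. Each has just one monomial that is not plain, namely $u_j$,
$v_j$, $u_jv_j$ and $u_jv_jw_\rho$, respectively. Thus no operand contains
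one of the monomials $u_iw_\pi$, $v_iw_\pi$ and $u_iv_iw_\pi$. To produce
$u_iv_iw_\pi$, one factor must contain the monomial $u_iv_i$, say $f=e_i$.
Since $t_\pi-h$ has degree at most two in the $u_j,v_j$, the factor $g$ is
plain. The part of $h$ that is not plain therefore equals
$u_iv_i(w_\pi-\lambda_ig)$. This leaves three cases.
\begin{itemize}
\item $h=t_\rho$ for another probe $\rho$ of $i$. Then
$\lambda_ig=w_\pi-w_\rho$. No such value $g$ exists.
\item $h=e_i$. Then $\lambda_i(g+1)=w_\pi$, and $t_\pi=e_i(g+1)$ gives
$E_i=c_\pi P_i$.
\item $h$ is plain. Then $\lambda_ig=w_\pi$ and $h=(c_\pi P_i-E_i)w_\pi$.
\end{itemize}
Put $D_\pi=c_\pi P_i-E_i$. In both possible cases $D_\pi w_\pi$ is a plain
value. The only plain values that can be divisible by $w_\pi$ are $0$,
$w_\pi$ and the register of $C_\pi$. By~(\ref{eqn:four}), $D_\pi$ is $1$ or
a scalar multiple of $P_i$, $w_\pi+2$ or $P_i(w_\pi+2)$.

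In particular, $E_i$ involves no symbols other than $b_i$ and $w_\pi$. As
this holds for several probes $\pi$, it involves at most $b_i$. So every
$D_\pi$ is $1$ or a scalar multiple of $P_i$. If $D_\pi=1$, take a probe
$\rho$ of $i$ with $c_\rho \neq c_\pi$. Then $D_\rho=1+(c_\rho-c_\pi)P_i$
has neither form. It follows that $E_i=-\xi_iP_i$ for some $\xi_i \in \K$.
Moreover, whenever $\mu_\pi=\xi_i+c_\pi$ is nonzero, the register of $C_\pi$
is
\[
Q_\pi=\mu_\pi P_iw_\pi .
\]

\step{Step 4: The point $\xi$ satisfies all conditions.}
Consider a condition with probes $\alpha,\beta,\gamma$ and polynomial $Z$.
We may assume that $\mu_\alpha,\mu_\beta,\mu_\gamma$ are nonzero. The only
values involving both $w_\alpha$ and $w_\beta$ are the register of $Z$ and
the targets $Z+a_{Z,r}$. Let $R=f \cdot g+h$ be the first of them to be
computed. Its terms divisible by $w_\alpha w_\beta$ add up to
$\mu P_iP_jw_\alpha w_\beta$ with $\mu \neq 0$. No operand involves both
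symbols. So, after exchanging the factors if necessary, $f$ involves
$w_\alpha$ but not $w_\beta$, and $g$ involves $w_\beta$ but not $w_\alpha$.
With $f^+=f-f|_{w_\alpha=0}$ and $g^+=g-g|_{w_\beta=0}$ we obtain
\begin{equation} \label{eqn:plus}
f^+g^+=\mu P_iP_jw_\alpha w_\beta .
\end{equation}

The value $f$ is one of the following: a linear polynomial, $Q_\alpha$, a
target $C_\alpha+a_{C_\alpha,r}$, or $t_\alpha$. In the last two cases $f^+$
is $C_\alpha$ or $t_\alpha$, and neither divides the right side of
Equation~(\ref{eqn:plus}). The same applies to $g$. Since the right side has
degree four, we get $f=Q_\alpha$, $g=Q_\beta$ and $\mu=\mu_\alpha\mu_\beta$.

If $R=Z+a_{Z,r}$, then $h=P_lw_\gamma+a_{Z,r}$, which is not a value. Hence
$R=\mu Z$ and $h=\mu P_lw_\gamma$. The only value of this form is
$Q_\gamma$. Thus $\mu_\alpha\mu_\beta=\mu_\gamma$, as required.

\step{The reverse reduction.}
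Take any instance of \CRD\ of the fixed order $p$. Forward propagation of all
derivatives up to order $p$ yields a program of polynomial length with
integer constants. If $K$ is at least that length, the answer is positive.
So we may assume that $K$ is polynomially bounded.

Describe a program of length $K$ by unknowns $\xi$. Each operand position
gets one unknown constant. It also gets one selector for that constant, for
each symbol and for each earlier result. Polynomial equations force these
selectors to lie in $\{0,1\}$ and to have sum one. The operand is the sum of
the candidates weighted by their selectors. In the same way, select a value
for each entry of $F^{[p]}$. The difference between an entry and its selected
value is an integer polynomial $\Phi(\xi,a)$ in the unknowns and the symbols
$a$. We have an explicit straight-line program of polynomial length for it.

The instance is positive if and only if some admissible $\xi$ over $\K$ makes
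all $\Phi(\xi,\cdot)$ zero. Lemma~\ref{lem:witness} replaces each of these
identities by polynomially many evaluations. The evaluation points are
obtained from $2$ and $\xi$ by polynomially many squarings. One new unknown
and one equation for each arithmetic operation now give an equivalent
instance of \PE.
\end{proof}

\begin{corollary} \label{cor:fixed}
The following hold for every fixed $p \geq 1$.
\begin{enumerate}
\item \CRD\ over $\R$ is $\exists\R$-complete.
\item \CRD\ over $\Q$ is undecidable.
\item For every real algebraic number there is a composite function such
that the constants of each shortest program over $\R$ for $F^{[p]}$ generate
a field containing a conjugate of that number.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part is immediate. The second uses the theorem, from the recent
preprints \cite{OAI,BB}, that no algorithm decides whether a multivariate
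integer polynomial has a rational zero. For the third, apply the reduction
to the minimal polynomial. A shortest real program has at most $K$
operations. It is also a program over the field generated by its constants,
so the polynomial has a root in that field.
\end{proof}

As an example, take two unknowns and the six conditions
\[
(\xi_1-r)(\xi_1+r) \doteq (\xi_2-r^2), \qquad
(\xi_2-r)(\xi_2+r) \doteq (\xi_1+1-r^2), \qquad r=1,2,3 .
\]
As for~(\ref{eqn:square}), they say that $\xi_1^2=\xi_2$ and
$\xi_2^2=\xi_1+1$. The resulting equation $\xi_1^4=\xi_1+1$ has real
solutions but no rational one. After the shifts are made nonnegative, the
construction has $18+2 \cdot 22 \cdot 27=1206$ probes. Hence
$|\mathcal{L}|=4+4 \cdot 1206+6=4834$. The $m$ entries of $F^{[p]}$ can be
computed with $m+4836$ operations using real constants. With rational
constants at least $m+4837$ are needed.

We now let the order vary. The reduction starts from graphs of exponential
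size.

\begin{definition}[\textsc{Succinct Vertex Cover}] \mbox{}
\begin{itemize}
\item[] \emph{INSTANCE:} A Boolean circuit with $2\nu$ inputs that decides
adjacency in a graph on $\{1,\ldots,2^\nu\}$, and an integer
$\kappa \leq 2^\nu$ in binary.
\item[] \emph{QUESTION:} Is there a set of at most $\kappa$ vertices that
meets every edge?
\end{itemize}
\end{definition}

\begin{lemma} \label{lem:svc}
\textsc{Succinct Vertex Cover} is NEXP-hard.
\end{lemma}

\begin{proof}
Satisfiability is NEXP-hard for 3-CNF formulas given by a circuit that maps
the number of a clause to its literals; see \cite{PY} and
\cite[Section~20.1]{Pap}. Take one vertex for each occurrence of a literal.
Join occurrences that lie in the same clause or are complementary, and pad
with isolated vertices. Adjacency is decided by a circuit of polynomial
size. The formula is satisfiable if and only if there is a vertex cover
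whose size is at most twice the number of clauses.
\end{proof}

\begin{theorem} \label{the:order}
Let the order $p$ be part of the input. Then \CRD\ over $\K$ is NEXP-hard
under polynomial-time many-one reductions for every set $\K$ with
$\{0,1\} \subseteq \K \subseteq \R$. In particular, it is not in NP. For
$\K=\{0,1\}$ it is NEXP-complete.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Succinct Vertex Cover} whose gates have at most
two arguments. We encode an edge as the product of a common marker and its
two endpoints. This idea comes from the hardness proof for \textsc{Ensemble
Computation} in \cite{GJ}.

\step{Indexing the edges by bit strings.}
Let a string $z \in \{0,1\}^\ell$ assign bits to all inputs and gates of the
circuit. Its input bits name two vertices $u(z)$ and $v(z)$. Let $\delta(z)$
count the gates whose bit is inconsistent with their arguments, plus one if
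the output bit is zero. Let $\Delta$ be the least power of two exceeding the
number of gates. Pad $z$ so that $\ell>\nu+\log_2\Delta$ and the last bit
$z_\ell$ is unused so far.

Define a multigraph on $\{1,\ldots,\Omega\}$, where $\Omega=2^{\nu+1}\Delta$,
with one edge $\{\omega_1(z),\omega_2(z)\}$ for every $z$. If $z_\ell=0$,
its endpoints are $u(z)+2^\nu\delta(z)$ and $v(z)$. If $z_\ell=1$, it is a
loop at $2^\nu+1+j$, where $j$ is the number written in the first
$\nu+\log_2\Delta$ bits. The loops force the vertices
$2^\nu+1,\ldots,2^\nu(1+\Delta)$ into every cover. The edges that avoid these
vertices are exactly those of the given graph. The instance is therefore
positive if and only if the multigraph has a cover of size at most
$k=\kappa+2^\nu\Delta$.

Call $z_i$ and $1-z_i$ \emph{literals}. The functions $u$, $v$ and $\delta$
are sums of polynomially many terms, each a positive integer times a product
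of literals. The same then holds for $\omega_1$, $\omega_2$ and
$\omega_1\omega_2$. These expressions can be found in polynomial time.

\step{Construction.}
Let $L$ be least with $2^{L-\ell} \geq 5(k+1)^3$. Take symbols $a$, $b$ and
$w_{i,0},w_{i,1}$ for $i=1,\ldots,L$. For a bit string $\sigma$ of length at
most $L$ put $W_\sigma=\prod_{i \leq |\sigma|}w_{i,\sigma_i}$. Put
\[
T_z=b\,(a+\omega_1(z))(a+\omega_2(z)).
\]
With $\omega$ ranging over $1,\ldots,\Omega$, the targets are
\[
a+\omega, \qquad
W_\sigma \;\; (2 \leq |\sigma| \leq L), \qquad
(a+\omega)W_\sigma \;\; (|\sigma|=L), \qquad
t_\sigma=T_zW_\sigma \;\; (|\sigma|=L).
\]
In the last family, $z$ is the prefix of $\sigma$ of length $\ell$. Let $K$
be the number of targets plus $k$, that is,
$K=\Omega+(2^{L+1}-4)+\Omega 2^L+2^L+k$.

Put $p=L+\log_2\Omega$ and split the second family by length. Each of the
resulting families is parametrized, possibly with repetitions, by
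$\zeta \in \{0,1\}^p$. The first $L$ bits supply $\sigma$ and the others
supply $\omega-1$. The member with parameter $\zeta$ is
$\Psi(\zeta)W_{\zeta_1 \ldots \zeta_\lambda}$, where $\lambda \geq 0$ is fixed
for the family. Here $\Psi$ is a sum of polynomially many terms, each the
product of a positive integer, a monomial in $a,b$ of degree at most three,
and literals.

Give $F$ the inputs $x_{i,0},x_{i,1}$ for $i=1,\ldots,p$. For each family,
give it the output
\begin{equation} \label{eqn:gen}
\sum_{\zeta \in \{0,1\}^p}\Psi(\zeta)\,W_{\zeta_1 \ldots \zeta_\lambda}
\prod_{i=1}^p x_{i,\zeta_i} .
\end{equation}
The outputs are multilinear and homogeneous of degree $p$ in $\X$. So the
nonzero entries of $F^{[p]}$ are exactly the targets.

A term of $\Psi$ contributes to~(\ref{eqn:gen}) its integer and its monomial
in $a,b$, multiplied by $\prod_i(\theta_{i,0}x_{i,0}+\theta_{i,1}x_{i,1})$.
Here $\theta_{i,\epsilon}=0$ if one of its literals excludes
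$\zeta_i=\epsilon$. Otherwise $\theta_{i,\epsilon}=w_{i,\epsilon}$ for
$i \leq \lambda$, and $\theta_{i,\epsilon}=1$ for $i>\lambda$. Integer factors
are obtained by doubling and adding. Thus $F$ is composed of polynomially many
projections, copies, sums, products of two variables and scalings by symbols,
followed by an elemental that collects the outputs. At $\X=0$ all intermediate
variables vanish. Every nonzero entry of an elemental derivative is then $1$
or a symbol, and has order at most two. The instance is constructed in
polynomial time.

\step{From a cover to a program over $\{0,1\}$.}
The first three families cost one operation per target, using
$a+\omega=1 \cdot (a+\omega-1)+1$ and extending prefixes by one symbol at a
time. Compute $b(a+\omega)$ for each $\omega$ in the cover. Every $t_\sigma$
is the product of one of these results and a target of the third family. At
most $K$ operations are used.

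\step{From a program over $\R$ to a cover.}
Take a reduced program with at most $K$ operations. Constants, symbols and
targets are \emph{known}, and the at most $k$ other values are \emph{hidden}.
Regard values as polynomials in the $w_{i,\epsilon}$ with coefficients in
$\R[a,b]$. Each nonzero known value then has a single term. Its monomial is
$1$, one symbol $w_{i,\epsilon}$, or some $W_\sigma$. The only known values
involving $b$ are $b$ and the $t_\sigma$.

Fix an edge $z$. By the choice of $L$, five strings $\sigma$ extending $z$
have operations $t_\sigma=f \cdot g+h$ with a common pattern, in the sense of
the proof of Lemma~\ref{lem:hidden}. Known operands may depend on $\sigma$,
whereas hidden ones do not. If $h$ is known, then $fg=t_\sigma-h$ has at most
two terms, and one of them has the monomial $W_\sigma$. We exclude three kinds
of pattern.
\begin{itemize}
\item \emph{All operands are known.} Then $fg$ is a single term. So $h$ is
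zero or has the monomial $W_\sigma$, and it does not involve $b$. Hence one
factor involves $b$. Its monomial divides $W_\sigma$ and it differs from
$t_\sigma$, so it equals $b$. Now $b$ divides $h$, which forces $h=0$. The
other factor is $t_\sigma/b$, and this is not a known value.

\item \emph{Both factors are hidden.} The five results differ, so $h$ is
known. The fixed polynomial $fg$ then has at most two terms but contains five
different monomials $W_\sigma$.

\item \emph{The addend is hidden and a factor, say $g$, is known.} We claim
that $f$ is a single term. This is clear if $f$ is known. Otherwise $f$
divides $T_z(W_\sigma-W_\tau)$ for any two of the five strings. Each
difference $W_\sigma-W_\tau$ is a monomial times a difference of two coprime
squarefree monomials, and the latter is irreducible. Its symbols show where
$\sigma$ and $\tau$ differ. For fixed $\sigma$, different $\tau$ therefore
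give non-proportional irreducible factors. So $f$ divides $T_z$ times a
monomial, which proves the claim.

Now the fixed polynomial $h=t_\sigma-fg$ has at most two terms. For some
$\sigma$ it lacks the monomial $W_\sigma$. The single term $fg$ then equals
$t_\sigma$. Thus $h=0$, which is not hidden.
\end{itemize}

So exactly one factor, say $f$, is hidden, and $g$ and $h$ are known. Since
$g$ is a single term, $f$ has at most two terms. For three of the five
strings, $W_\sigma$ is the product of the same monomial of $f$ and the
monomial of $g$. These three strings agree in their first $\ell$ positions
and in the positions supplied by $f$. As they are distinct, $g$ supplies at
least two positions beyond the first $\ell$. Fix one of them, $\sigma$. Then
$g=dW_\rho$, where $\rho$ extends $z$ and $d$ is $1$ or some $a+\omega$.

The monomial $W_\rho$ divides $h=t_\sigma-fg$. So if $h$ involves $b$, then
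$h=t_\tau$ for another string $\tau$ extending $z$. With $f^+=f-f|_{b=0}$ we
get
\[
f^+\,d\,W_\rho=T_zW_\sigma \qquad \text{or} \qquad
f^+\,d\,W_\rho=T_z(W_\sigma-W_\tau).
\]
The factor $d$ removes at most one of the two endpoint factors of $T_z$.
Therefore
\[
V(f)=\{\omega : a+\omega \text{ divides } f^+\}
\]
is a nonempty set of endpoints of the edge $z$. This set depends only on $f$.
Choosing one vertex from $V(f)$ for each hidden value $f$ that arises in this
way gives a cover of size at most $k$.

Every program over $\{0,1\}$ is a program over $\K$, and every program over
$\K$ is one over $\R$. Hardness for all $\K$ now follows from
Lemma~\ref{lem:svc}. The nondeterministic time hierarchy theorem \cite{SFM}
gives $\mathrm{NP} \neq \mathrm{NEXP}$, so the problem is not in NP.

\step{Membership for $\K=\{0,1\}$.}
The entries of $F^{[p]}$ have degree at most $pq$ in the symbols, and all of
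them can be expanded in exponential time. In a shortest program over $\{0,1\}$
no factor is zero and every result contributes to some entry. All coefficients
are nonnegative integers. Hence neither the degree nor the sum of the
coefficients can decrease from an operand to the result. Both quantities are
therefore bounded, for all results, by their maxima over the entries. Guess a
program of length at most $K$ and expand its results, rejecting if one of
these bounds is exceeded. Then compare the values with the entries. This takes
nondeterministic exponential time.
\end{proof}

\section{Tangents and Adjoints}

Algorithmic differentiation usually evaluates contractions of $F^{[p]}$ with
given seed vectors \cite{GW}. A tangent and an adjoint of order $p$ have the
forms
\[
[\dot{\Y}]_k=\bigl[F^{[p]}\bigr]_{k,j_1,\ldots,j_p}
\prod_{i=1}^p[\dot{\X}_i]_{j_i},
\qquad
[\bar{\X}]_{j_1}=[\bar{\Y}]_k\bigl[F^{[p]}\bigr]_{k,j_1,\ldots,j_p}
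\prod_{i=2}^p[\dot{\X}_i]_{j_i},
\]
with summation over repeated indices. Following \cite{N21}, we call the
corresponding decision problems \textsc{Tangent Differentiation} and
\textsc{Adjoint Differentiation}. The seeds are part of the instance, and
their entries are integers or symbols.

\begin{corollary}
Let $\K$ be a subfield of $\R$ and let $p \geq 1$ be fixed. Then
\textsc{Tangent Differentiation} and \textsc{Adjoint Differentiation} over
$\K$ are polynomial-time equivalent to \PE\ over $\K$. For adjoints this holds
even if $F$ has a single output.
\end{corollary}

\begin{proof}
The reverse reduction in Theorem~\ref{the:fixed} applies to the contracted
tensors without change. For hardness, set all seed entries to one. The tangent
of the chain built in that proof is its vector of targets $(t_1,\ldots,t_m)$.

For adjoints, take $m$ inputs. In Equation~(\ref{eqn:chain}), let the
components belonging to $t_j$ read $x_j$, and let $F_5$ add all components.
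Then $F(\X)=\sum_j t_jx_j^p/p!$. The tensor $F^{[p]}$ is diagonal, and the
adjoint is again $(t_1,\ldots,t_m)$.
\end{proof}

For $p=1$ the second construction asks for the gradient of a scalar function.
Deciding whether a gradient can be computed with $K$ operations is thus
$\exists\R$-complete with real constants and, by \cite{OAI,BB}, undecidable
with rational constants.

\section{Conclusion}

The choice of common subproducts is only one source of difficulty in the
optimal evaluation of the chain rule. At every fixed order, the choice of
constants from a subfield of $\R$ is exactly as hard as solving polynomial
equations in that field. At unbounded order, a small composite function can
have exponentially many distinct derivatives. Sharing work among them is
NEXP-hard whichever real constants are admitted besides $0$ and $1$.

Both theorems concern the exact optimum, and they do not rule out good
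approximations. Elimination methods and their heuristics are discussed in
\cite{GW,C26}. Our proofs do not cover instances in which all nonzero entries
are distinct symbols. The first reduction also divides by scale factors, so
it leaves open whether the fixed-order problem is undecidable with integer
constants.

\end{document}
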